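# On the Divergence of Local Stochastic Compositional Gradient Descent with a Shared Inner State

Claude

*Autonomous unpublished manuscript*

## Abstract

Local-SCGDM (Gao, Li and Huang, 2022) keeps one moving average of the inner function and shares it among all tasks and devices. It was reported to solve federated model-agnostic meta-learning (MAML) with $O(1/\epsilon^4)$ samples. We show that, under the same assumptions and schedule, it can drive the MAML objective to $+\infty$, and we determine how fast. For smooth nonconvex tasks with normalized constants and a small inner step size $\lambda$, the worst-case expected increase after $T$ iterations is $\Theta(\lambda^6\sqrt T)$, up to an additive constant. Two coercive tasks in four dimensions attain this rate without data noise. The cause is a non-gradient term of order $\lambda^3$ in the mean update, through which two tasks can approximate any smooth vector field on a ball. This term also creates a threshold for all algorithms. With two tasks in dimension $d$, finding a point where the mean update has norm at most $\epsilon$ takes $O(1/\epsilon^2)$ exact queries when $\epsilon\ge C\lambda^3$, and can take $e^{\Omega(d)}$ queries when $\epsilon\le c\lambda^3$.

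## 1. Introduction

Meta-learning is a main application of federated compositional optimization. We consider the MAML problem (Finn et al., 2017)

$$
\min_{x\in\mathbb R^d}\ F_\lambda(x)=\mathbb E_i\big[\mathcal L_i\big(x-\lambda\nabla\mathcal L_i(x)\big)\big]. \tag{1}
$$

Here $\mathcal L_i$ is the loss of task $i$, and $\lambda>0$ is the inner step size. A task is drawn by choosing one of $K$ devices uniformly and then sampling from that device's task distribution.

A noisy estimate of the inner map $x-\lambda\nabla\mathcal L_i(x)$ biases the gradient. Wang et al. (2023) control this bias with one moving average per task. Gao et al. (2022) point out the memory cost of that approach. Their method, Local-SCGDM, uses a single moving average per device and averages it across devices at every communication. They state an $O(1/\sqrt T)$ bound on the mean squared gradient of $F_\lambda$.

A shared state follows the average inner map, so one should expect a bias. This alone does not say how the method behaves, because many biased methods descend on a nearby objective. We therefore ask: *does sharing the inner state only move the point where the method settles, or can it destroy descent, and by how much?*

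We answer this question with matching bounds. All results use the smoothness and boundedness assumptions of Gao et al., with constants normalized to one. The rates hold for $\lambda$ below a constant.

- **A sharp divergence rate.** Under the published schedule, the worst-case expected increase of $F_\lambda$ is $\Theta(\lambda^6\sqrt T)\pm O(1)$. The example has two nonconvex tasks. They may sit on separate devices or be sampled by identical devices.
- **The effect of the averaging weight.** For one device with exact task derivatives, we also treat a fixed weight $a$ on the current task. The scale $\lambda^3$ of the non-gradient term becomes $(1-a)(a+\lambda)\lambda^2$, again with matching bounds. It vanishes only at $a=1$, where nothing is shared.
- **A threshold for all algorithms.** The non-gradient term can approximate an arbitrary smooth vector field on a ball. As a consequence, finding an approximate zero of the mean update changes from dimension-free to exponentially hard at accuracy $\Theta(\lambda^3)$.

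## 2. Related Work

### 2.1. Compositional Optimization and Meta-Learning

Moving averages of the inner value go back to Wang et al. (2017). Ghadimi et al. (2020) obtained $O(1/\epsilon^4)$ complexity by averaging the gradient as well. These results concern a single inner function.

Fallah et al. (2020) bound the error floors of MAML and its first-order variant. Nichol et al. (2018) compare meta-learning updates by expanding them in $\lambda$, a device that we also use. Treating the shared state as an arbitrary bias of size $O(\lambda)$, as in analyses of biased SGD (Ajalloeian and Stich, 2020), would bound the increase of the objective only by $O(\lambda^2\sqrt T)$. We show that the correct exponent is six.

### 2.2. Non-Conservative Updates and Lower Bounds

The closest negative results concern federated averaging. Khanduri et al. (2023) show that it can fail on a composition with a common outer function when inner values are shared too rarely. The failure studied here is caused by sharing them. Charles and Rush (2022) show that several local steps can produce a server update that is not a gradient field. Our example does not need local steps, and works even with one device.

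Two ingredients of our constructions are classical. Representing a vector field through a moving orthonormal frame is the simplest case of the universal connections of Narasimhan and Ramanan (1961). Hiding a zero at the end of a long path is due to Hirsch et al. (1989), with a Euclidean version by Rubinstein (2016). We give a smooth version and analyze it by the random-direction argument used, for example, by Carmon et al. (2020). The new steps are to realize these objects inside the MAML update and to determine the scale at which this is possible.

## 3. Local-SCGDM with a Shared Inner State

### 3.1. The Method and Its Mean Update

Algorithm 1 is the method of Gao et al. applied to (1). In their notation, $a=\gamma\eta$, $b=\alpha\eta$ and $h=\beta\eta$. We shift the time indices of $u$ and $m$ by one.

**Algorithm 1 (Local-SCGDM).** All devices start at $x_0$. For $t=0,\dots,T-1$, each device does the following.

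1. Draw a task $i$ and two independent samples $\xi,\zeta$ from it.
2. Set $g_t=x_t-\lambda\nabla\mathcal L_i(x_t;\xi)$ and $u_t=(1-a)u_{t-1}+ag_t$, with $u_0=g_0$.
3. Set $z_t=(I-\lambda\nabla^2\mathcal L_i(x_t;\xi))\nabla\mathcal L_i(u_t;\zeta)$ and $m_t=(1-b)m_{t-1}+bz_t$, with $m_0=z_0$.
4. Set $x_{t+1}=x_t-hm_t$.
5. If $p$ divides $t+1$, replace $x_{t+1},u_t,m_t$ by their averages over devices.

A bar denotes an average over devices. At a point $x$, write
$$q_i=\nabla\mathcal L_i(x),\qquad H_i=\nabla^2\mathcal L_i(x),\qquad q=\mathbb E_iq_i,\qquad H=\mathbb E_iH_i.$$

Let $i,i_1,i_2,\dots$ be independent tasks. For $0<r\le1$, put $q'=\sum_{k\ge1}r(1-r)^{k-1}q_{i_k}$. For $r=0$, put $q'=q$. The *mean update* is

$$
V_r(x)=\mathbb E\big[(I-\lambda H_i)\nabla\mathcal L_i(x-\lambda\delta)\big],\qquad \delta=rq_i+(1-r)q'. \tag{2}
$$

Thus $V_1=\nabla F_\lambda$, while $V_0$ evaluates every outer gradient at the common point $g(x)=x-\lambda q(x)$.

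### 3.2. Divergence Rate

**Assumption 3.1.** (Tasks) Every task satisfies $\|\nabla\mathcal L_i\|\le1$ and $\|\nabla^2\mathcal L_i\|\le1$, and its Hessian is $1$-Lipschitz. Sample gradients and Hessians are unbiased, with mean squared error at most $1$. Moreover, $F_\lambda(x_0)-\inf F_\lambda\le1$.

This is Assumption 3.8 of Gao et al. with unit constants and a unit initial gap. Matrices and higher derivatives carry the operator norm.

We analyze two settings together. In each, $V=V_r$ and $\nu=(1-r)(r+\lambda)\lambda^2$.

| | Setting I: vanishing weight | Setting II: fixed weight |
|---|---|---|
| Devices | any $K$ and $p$ | $K=1$ |
| Data noise | allowed | none (tasks are still sampled) |
| $r$ | $0$ | $a$ |
| $\nu$ | $\lambda^3$ | $(1-a)(a+\lambda)\lambda^2$ |
| Error term $\mathcal E$ | $\frac1{hT}+a+b+p^2a^2$ | $\frac1{hT}+\frac ba\ln\frac eb$ |

**Assumption 3.2.** (Hyperparameters) We have $a,b\in(0,1]$, $h>0$, $h/a+h/b\le1/2$ and $\mathcal E\le1$.

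The condition on $\beta$ in Theorem 3.4 of Gao et al. gives $(h/a)^2+(h/b)^2\le1/8$, which implies our bound on $h$. Below, $c,C,\lambda_0$ are positive absolute constants unless stated otherwise. In particular, they do not depend on the dimension.

**Theorem 3.3.** *Suppose Assumptions 3.1 and 3.2 hold and $\lambda\le\lambda_0$. In both settings,*

$$
\mathbb EF_\lambda(\bar x_T)-F_\lambda(x_0)\le ChT(\nu^2+\mathcal E), \tag{3}
$$

$$
\frac1T\sum_{t<T}\mathbb E\big[\|\bar m_t\|^2+\|V(\bar x_t)\|^2\big]\le C(\nu^2+\mathcal E), \tag{4}
$$

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla F_{(1+r)\lambda/2}(\bar x_t)\|^2\le C(\lambda^4+\mathcal E). \tag{5}
$$

By (5), a vanishing weight makes the method approximate MAML with *half* the intended inner step. The next theorem shows that the $\nu^2$ terms cannot be improved.

**Theorem 3.4.** *For every $\lambda\le\lambda_0$ and $r\in[0,1)$, there are two coercive tasks on $\mathbb R^4$ that satisfy Assumption 3.1 with $x_0=0$ and no data noise, and have the following property. Distribute them among the devices in any way that gives each total weight $1/2$. In the setting corresponding to $r$, every run satisfying Assumption 3.2 has*

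$$
\mathbb EF_\lambda(\bar x_T)-F_\lambda(x_0)\ge hT(c\nu^2-C\mathcal E),\qquad
\frac1T\sum_{t<T}\mathbb E\|\bar m_t\|^2\ge c\nu^2-C\mathcal E. \tag{6}
$$

*In Setting I, also $\frac1T\sum_{t<T}\mathbb E\|\nabla F_\lambda(\bar x_t)\|^2\ge c\lambda^2-C\mathcal E$.*

**Corollary 3.5.** *Use the published schedule $\eta=T^{-1/2}$, $p=\lceil T^{1/4}\rceil$, with fixed $\alpha,\beta,\gamma$ satisfying $\beta/\alpha+\beta/\gamma\le1/2$. For $\lambda\le\lambda_0$ and large $T$, the supremum over instances satisfying Assumption 3.1 obeys*

$$
c\beta\lambda^6\sqrt T-C'\ \le\ \sup\big(\mathbb EF_\lambda(\bar x_T)-F_\lambda(x_0)\big)\ \le\ C\beta\lambda^6\sqrt T+C',
$$

*where $C'$ depends only on $\alpha,\beta,\gamma$. For every $\lambda>0$, there is a fixed instance on which $\mathbb EF_\lambda(\bar x_T)\to+\infty$.*

*Proof.* In Setting I, $hT=\beta\sqrt T$ and $\mathcal E=O(T^{-1/2})$. Apply (3) and (6). For $\lambda>\lambda_0$, multiply the tasks constructed for $\lambda_0$ by $\lambda_0/\lambda$. This preserves the inner maps, and amounts to multiplying $h$ and the objective by $\lambda_0/\lambda$. □

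*Remark 3.6.* With one task on each of two devices, the run is deterministic. The hypotheses of Theorem 3.4 and Lemma 3.9 of Gao et al. hold, but their convergence bound fails. Their equations (31) and (38) identify local functions with device averages, which is valid when the devices are identical. Our example also applies to identical devices, because their MAML reduction treats the task as outer randomness although the inner map depends on it.

*Remark 3.7.* We do not contradict their theorem for identical devices with one inner function. Our results also do not apply to implementations with a state for each task, such as the one in their sinusoid experiment. The divergence is asymptotic: the leading term in Corollary 3.5 dominates once $T$ is a large multiple of $\lambda^{-12}$.

### 3.3. Application: Arbitrary Vector Fields and the Cost of Finding Rest Points

Call a smooth field $W:\mathbb R^n\to\mathbb R^n$ *$B$-admissible* if its derivatives of orders zero to three are bounded by $B$, and $W(v)=v/\sqrt{1+\|v\|^2}$ for $\|v\|\ge B$. Inside the ball, $W$ need not be a gradient.

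**Theorem 3.8.** *Let $W$ be $B$-admissible, let $r<1$, and let $\lambda\le\lambda_0$. There are two equally weighted tasks on $\mathbb R^{2n+3}$ satisfying Assumption 3.1, and a number $\kappa'\in[c\nu,C\nu]$, with the following property. In the setting corresponding to $r$, under Assumption 3.2, the first $n$ coordinates $\bar v_t$ of the model satisfy*

$$
\frac1T\sum_{t<T}\mathbb E\Big\|\frac{\bar v_{t+1}-\bar v_t}{h\kappa'}+W(\bar v_t)\Big\|\le C\Big(\lambda+\frac{\sqrt{\mathcal E}}\nu\Big).
$$

*Here $c,C,\lambda_0$ depend only on $B$.*

One might hope that a different solver could at least find a *rest point*, meaning a zero of $V_0$. In the next theorem there are two equally weighted tasks. A query returns their exact values and all their available derivatives at one point.

**Theorem 3.9.** *Let $\lambda\le\lambda_0$, and consider instances satisfying Assumption 3.1.*

1. *If $C\lambda^3\le\epsilon\le1$, then $O(1/\epsilon^2)$ queries suffice to find $x$ with $\|V_0(x)\|\le\epsilon$.*
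2. *Let $d$ be a sufficiently large odd integer. Every randomized algorithm making at most $e^{cd}$ queries fails, with probability at least $1/2$ on some instance in $\mathbb R^d$, to find $x$ with $\|V_0(x)\|\le c\lambda^3$. This instance has an exact rest point.*

## 4. Proofs of the Main Theorems

We first separate the mean update into a gradient and a small remainder. We then show that the algorithm follows the mean update. Finally, we construct tasks on which the remainder pushes the model uphill. The lemmas and Theorems 3.8 and 3.9 are proved in the Supplementary Materials.

Put $\tilde q_i=q_i-q$ and $\tilde H_i=H_i-H$. Our potential function is

$$
\Psi_r(x)=\mathbb E\mathcal L_i(x-\lambda\delta)-\frac{(1-r)\lambda}2\,\mathbb E\|\tilde q_i\|^2.
$$

**Lemma 4.1.** *Suppose Assumption 3.1 holds, $\lambda\le1$ and $r\in[0,1]$. The map $V_r-q$ is bounded by $2\lambda$ and is $C\lambda$-Lipschitz. The gradient of $\Psi_r$ is $C$-Lipschitz, and $|\Psi_r-F_\lambda|\le3\lambda$. Moreover,*

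$$
V_r=q-(1+r)\lambda\,\mathbb E[\tilde H_i\tilde q_i]+O(\lambda\|q\|+\lambda^2), \tag{7}
$$

$$
V_r=\nabla\Psi_r+(1-r)\lambda^2\Big\{\mathbb E[\tilde H_i^2]q+r\,\mathbb E[\tilde H_i^2\tilde q_i]+\frac r{2-r}\mathbb E[\tilde H_iH\tilde q_i]+O\big(\lambda(r+\|q\|^2)\big)\Big\}. \tag{8}
$$

Since $\|q\|\le\|V\|+2\lambda$, equation (8) gives

$$
\|V-\nabla\Psi_r\|\le C\lambda^2\|V\|+C\nu. \tag{9}
$$

For a random sequence $Y$, write $N_j(Y)=(\frac1T\sum_{t<T}\mathbb E\|Y_t\|^j)^{1/j}$, where $j\in\{1,2\}$. Define the moving average

$$
(A_aY)_t=\sum_{k=0}^ta(1-a)^kY_{t-k}+(1-a)^{t+1}Y_0.
$$

Young's convolution inequality gives

$$
N_j(A_aY)\le N_j(Y)+\Big(\frac{\mathbb E\|Y_0\|^j}{aT}\Big)^{1/j}. \tag{10}
$$

The difference $E=A_aY-Y$ satisfies $E_0=0$ and $E_t=(1-a)(E_{t-1}+Y_{t-1}-Y_t)$. Hence, for every $L$-Lipschitz map $\phi$,

$$
N_2\big(A_a\phi(\bar x)-\phi(\bar x)\big)\le L\frac ha N_2(\bar m). \tag{11}
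$$

Let $\Phi(x,u)=\mathbb E_i[(I-\lambda H_i(x))\nabla\mathcal L_i(u)]$, so that $V_0(x)=\Phi(x,g(x))$. In Setting I, put $\hat u=A_ag(\bar x)$ and $\hat V_t=\Phi(\bar x_t,\hat u_t)$. In Setting II, put $\hat V_t=V(\bar x_t)$.

**Lemma 4.2.** *Suppose Assumptions 3.1 and 3.2 hold and $\lambda\le1$. Then $N_2(\bar m)\le C$ and $N_2(\bar m-A_b\hat V)\le C\sqrt{\mathcal E}$.*

*Proof of Theorem 3.3.* Both $g$ and $\Phi(x,\cdot)$ are $(1+\lambda)$-Lipschitz. By (11),
$$N_2(\hat V-V(\bar x))\le(1+\lambda)^2\frac haN_2(\bar m).$$
This difference vanishes at $t=0$, and $V$ is $(1+C\lambda)$-Lipschitz. Lemma 4.2, (10) and (11) therefore give

$$
N_2(\bar m-V(\bar x))\le(1+C\lambda)\Big(\frac ha+\frac hb\Big)N_2(\bar m)+C\sqrt{\mathcal E}.
$$

For small $\lambda$, it follows that $N_2(V(\bar x))\le2N_2(\bar m)+C\sqrt{\mathcal E}$. By (9),

$$
N_2(\bar m-\nabla\Psi_r(\bar x))\le\tfrac23N_2(\bar m)+C(\nu+\sqrt{\mathcal E}).
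$$

Sum the smoothness inequality for $\Psi_r$ along $\bar x_{t+1}=\bar x_t-h\bar m_t$. Using Cauchy–Schwarz and $h\le\mathcal E$, we obtain

$$
\begin{aligned}
\mathbb E\Psi_r(\bar x_T)-\Psi_r(x_0)
&\le-hT\,N_2(\bar m)\big[N_2(\bar m)-N_2(\bar m-\nabla\Psi_r(\bar x))\big]+Ch^2T\\
&\le hT\big[-\tfrac14N_2(\bar m)^2+C(\nu^2+\mathcal E)\big].
\end{aligned}
$$

Since $|\Psi_r-F_\lambda|\le3\lambda$ and $hT\mathcal E\ge1$, this proves (3). The left side is at least $-1-6\lambda$, which proves (4).

Finally, (7) with $r=1$ and inner step $\mu\le\lambda$ gives

$$
\nabla F_\mu=q-2\mu\,\mathbb E[\tilde H_i\tilde q_i]+O(\lambda\|q\|+\lambda^2). \tag{12}
$$

Thus $\nabla F_{(1+r)\lambda/2}=V+O(\lambda\|V\|+\lambda^2)$, and (5) follows from (4). □

We now construct the tasks. Let $e_1,e_2:\mathbb R^n\to\mathbb R^{n'}$ be smooth and orthonormal at every point. Let $U:\mathbb R^n\to[0,\infty)$ be smooth. Suppose that $U(0)$ and the derivatives of orders one to three of $e_1,e_2,U$ are bounded by $B$. Define

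$$
\omega=(\nabla e_1)^\top e_2,\qquad W=\omega+\nabla U.
$$

Write $x=(v,w)$, where $w=(y,s)\in\mathbb R^{n'}\times\mathbb R$, and put $y_j=\langle y,e_j(v)\rangle$. Fix a smooth radial cutoff $\chi(w)$ that equals one for $\|w\|\le1$ and zero for $\|w\|\ge2$. Let $\iota=0$ if $r=0$, and $\iota=1$ otherwise. For a small constant $\sigma>0$, the tasks are

$$
\mathcal L_\pm(x)=\tfrac12\sqrt{1+\|w\|^2}+\sigma\chi(w)\Big[\iota\,y_1y_2\pm\big((1+s)y_1+sy_2\big)\Big]+\kappa U(v), \tag{13}
$$

where

$$
\kappa=(1-r)\lambda^2\Big[(1+r)\sigma^4\lambda+\frac{r\sigma^3}{2-r}\Big]\in[c\nu,C\nu].
$$

Apart from $\kappa U$, changing $v$ only rotates the frame. At $y=0$ the potential $\Psi_r$ is unaffected by this rotation, but the remainder in (8) detects it. Subscripts $v,w,y,s$ denote blocks of a vector.

**Lemma 4.3.** *There are constants $\sigma,\lambda_0,c,C$, depending only on $B$, such that for $\lambda\le\lambda_0$ the equally weighted tasks (13) satisfy Assumption 3.1 with $x_0=0$. At every point,*

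$$
\|V_v-\kappa W(v)\|\le C\big(\lambda\nu+\lambda\|V_w\|+\|V_w\|^2\big), \tag{14}
$$

$$
\|q\|\ge c\lambda-C\|V\|. \tag{15}
$$

*Under Assumption 3.2, the iterates satisfy*

$$
N_1\big(\bar m_v-\kappa W(\bar v)\big)\le C(\lambda\nu+\sqrt{\mathcal E}). \tag{16}
$$

*Proof of Theorem 3.4.* Take $n=1$, $n'=2$ and

$$
e_1=(\cos v,\sin v),\qquad e_2=(\sin v,-\cos v),\qquad U=\tfrac12\sqrt{1+v^2}.
$$

Both tasks are coercive. We have $\omega=-1$, so $W\le-1/2$ everywhere. For small $\lambda$, (16) gives

$$
N_2(\bar m)\ \ge\ -\frac1T\sum_{t<T}\mathbb E\bar m_{t,v}\ =\ \frac{\mathbb E\bar v_T}{hT}\ \ge\ \frac\kappa4-C\sqrt{\mathcal E}.
$$

This proves the second inequality in (6). Also $\mathcal L_\pm\ge\kappa v/2$, so $F_\lambda(x)-F_\lambda(0)\ge\kappa v/2-C$. The first inequality follows from Young's inequality and $hT\mathcal E\ge1$.

In Setting I, (7) and (12) give $\nabla F_\lambda=2V-q+O(\lambda\|V\|+\lambda^2)$. By (15), $\|\nabla F_\lambda\|\ge c\lambda-C\|V\|$. The last claim now follows from (4). □

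## 5. Conclusion

A shared inner state leaves Local-SCGDM with an approximate potential, whose gradient error near rest points has worst-case order $\lambda^3$ under the published schedule. On smooth nonconvex tasks, this error produces objective growth of order $\lambda^6\sqrt T$ and makes accurate rest points exponentially hard to find. The corresponding rates for convex tasks, and for a fixed averaging weight with several devices, remain open.

## References

Ajalloeian, A. and Stich, S. U. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

Carmon, Y., Duchi, J. C., Hinder, O., and Sidford, A. Lower bounds for finding stationary points I. *Mathematical Programming*, 184, 2020.

Charles, Z. and Rush, K. Iterated vector fields and conservatism, with applications to federated learning. In *ALT*, 2022.

Fallah, A., Mokhtari, A., and Ozdaglar, A. On the convergence theory of gradient-based model-agnostic meta-learning algorithms. In *AISTATS*, 2020.

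Finn, C., Abbeel, P., and Levine, S. Model-agnostic meta-learning for fast adaptation of deep networks. In *ICML*, 2017.

Gao, H., Li, J., and Huang, H. On the convergence of local stochastic compositional gradient descent with momentum. In *ICML*, 2022.

Ghadimi, S., Ruszczyński, A., and Wang, M. A single timescale stochastic approximation method for nested stochastic optimization. *SIAM Journal on Optimization*, 30(1), 2020.

Hirsch, M. D., Papadimitriou, C. H., and Vavasis, S. A. Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*, 5(4), 1989.

Khanduri, P., Li, C., Sultan, R. I., Qiang, Y., Kliewer, J., and Zhu, D. FedDRO: Federated compositional optimization for distributionally robust learning. arXiv:2311.12652, 2023.

Narasimhan, M. S. and Ramanan, S. Existence of universal connections. *American Journal of Mathematics*, 83(3), 1961.

Nichol, A., Achiam, J., and Schulman, J. On first-order meta-learning algorithms. arXiv:1803.02999, 2018.

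Rubinstein, A. Settling the complexity of computing approximate two-player Nash equilibria. In *FOCS*, 2016.

Wang, B., Yuan, Z., Ying, Y., and Yang, T. Memory-based optimization methods for model-agnostic meta-learning and personalized federated learning. *Journal of Machine Learning Research*, 24, 2023.

Wang, M., Fang, E. X., and Liu, H. Stochastic compositional gradient descent: Algorithms for minimizing compositions of expected-value functions. *Mathematical Programming*, 161, 2017.

## A. Supplementary Materials

### A.1. Proof of Lemma 4.1

Form $H'$ from the Hessians in the same way that $q'$ is formed from the gradients. For every draw, $\|\delta\|\le1$. The Jacobian of $\delta$ is $rH_i+(1-r)H'$, which is bounded by one and is $1$-Lipschitz. With $u=x-\lambda\delta$,

$$
V_r-q=-\lambda\,\mathbb E\Big[\int_0^1\nabla^2\mathcal L_i(x-\theta\lambda\delta)\,\delta\,d\theta+H_i\nabla\mathcal L_i(u)\Big].
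$$

The bracket is bounded by two and is $C$-Lipschitz. It equals $H_i(\delta+q_i)+O(\lambda)$, and
$$\mathbb E[H_i(\delta+q_i)]=2Hq+(1+r)\mathbb E[\tilde H_i\tilde q_i].$$
This proves the claims about $V_r-q$ and (7).

The functions $F_\lambda$ and $\Psi_r$ are within $\lambda$ and $3\lambda/2$, respectively, of $\mathbb E\mathcal L_i(x)$. Since $H'$ is independent of $i$ and has mean $H$,

$$
\nabla\Psi_r=\mathbb E\big[(I-\lambda rH_i-\lambda(1-r)H')\nabla\mathcal L_i(u)\big]-(1-r)\lambda\,\mathbb E[(H_i-H')q_i].
$$

This map is $C$-Lipschitz. Subtracting it from (2) gives the exact identity

$$
V_r-\nabla\Psi_r=(1-r)\lambda\,\mathbb E\big[(H_i-H')(q_i-\nabla\mathcal L_i(u))\big].
$$

Here $q_i-\nabla\mathcal L_i(u)=\lambda H_i\delta+O(\lambda^2\|\delta\|^2)$. The squared weights in $q'$ sum to $r/(2-r)$, and so do those in $\delta$. Hence $\mathbb E\|\delta\|^2\le\|q\|^2+r$. Independence also gives

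$$
\mathbb E[(H_i-H')H_i\delta]=\mathbb E[\tilde H_i^2]q+r\,\mathbb E[\tilde H_iH_i\tilde q_i]-\frac{r(1-r)}{2-r}\mathbb E[\tilde H_iH\tilde q_i].
$$

Substituting $H_i=H+\tilde H_i$ proves (8). □

### A.2. Proof of Lemma 4.2

Let $\mathcal F_t$ contain the draws before iteration $t$. Conditioning first on $(i,\xi)$ shows that $\mathbb E\|z_t^{(k)}\|^2\le C$ on every device $k$. Each momentum is a deterministic convex combination of these vectors, so it obeys the same bound. Communication preserves averages, so $\bar u=A_a\bar g$ and $\bar m=A_b\bar z$.

We need one further property of moving averages. Suppose $\mathbb E\|Y_t\|^2\le C$, and $\mathbb E\langle Y_s,Y_t\rangle=0$ whenever $|s-t|>\tau$. Expanding the square gives

$$
N_2(A_bY)\le C\sqrt{b(\tau+1)}+C/\sqrt{bT}. \tag{17}
$$

**Setting I.** At most $p$ steps have passed since the models last agreed. Thus $x_t^{(k)}-\bar x_t$ has $L^2$ norm at most $Cph$, and $g_t^{(k)}-\bar g_t$ has $L^2$ norm at most $C$.

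Unroll the recursion for $u$ back to the last communication. For $t\ge p$, the value used in Step 3 differs from $\bar u_t$ by at most $Cpa$ in $L^2$. For $t<p$, the difference is at most $C$. Since $p/T=pa/(aT)\le\mathcal E$,
$$N_2(u^{(k)}-\bar u)\le C\sqrt{\mathcal E}.$$

Next, $\bar g_t-g(\bar x_t)$ is a martingale difference with bounded second moment, plus a term of $L^2$ norm $O(ph)$. Apply (10), and (17) with weight $a$ and $\tau=0$. This gives $N_2(\bar u-\hat u)\le C\sqrt{\mathcal E}$, and hence $N_2(u^{(k)}-\hat u)\le C\sqrt{\mathcal E}$.

The vector $\hat u_t$ is $\mathcal F_t$-measurable. Average first over $\zeta$, and then use conditional Cauchy–Schwarz to replace $u_t^{(k)}$ by $\hat u_t$. We obtain

$$
\big\|\mathbb E[\bar z_t\mid\mathcal F_t]-\hat V_t\big\|\le\frac CK\sum_k\Big(\mathbb E\big[\|u_t^{(k)}-\hat u_t\|^2\mid\mathcal F_t\big]^{1/2}+\|x_t^{(k)}-\bar x_t\|\Big).
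$$

Thus $\bar z-\hat V$ is a martingale difference sequence plus a sequence of $N_2$ norm $O(\sqrt{\mathcal E})$. Both have bounded second moments. Now apply (10) and (17).

**Setting II.** Put $\tau=\lceil a^{-1}\ln(e/b)\rceil$. Then $(1-a)^\tau\le b$, $b\tau\le2\mathcal E$ and $\tau/T\le2\mathcal E$. For $t\ge\tau$, let $x'=x_{t-\tau}$. With $i_t$ the task drawn at iteration $t$, define

$$
u'=x'-\lambda\sum_{k=0}^\tau a(1-a)^kq_{i_{t-k}}(x'),\qquad z_t'=(I-\lambda H_{i_t}(x'))\nabla\mathcal L_{i_t}(u').
$$

There is no data noise, so $\|m_t\|\le2$. The model therefore moves by at most $2h\tau$ during this window, and $\|(A_ax)_t-x_t\|\le2h/a$. The omitted gradient weights sum to at most $b$. Consequently,

$$
\|z_t-z_t'\|+\big\|\mathbb E[z_t'\mid\mathcal F_{t-\tau}]-V(x_t)\big\|\le C(h\tau+b)\le C\mathcal E.
$$

Put $Y_t=z_t'-\mathbb E[z_t'\mid\mathcal F_{t-\tau}]$ for $t\ge\tau$, and $Y_t=0$ earlier. This sequence is bounded and is uncorrelated at lags greater than $\tau$. Moreover,
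$$N_2(z-\hat V-Y)\le C\big(\mathcal E+\sqrt{\tau/T}\big)\le C\sqrt{\mathcal E}.$$
Equations (10) and (17) finish the proof. □

### A.3. Proof of Lemma 4.3

**Regularity.** Put $R(w)=\frac12\sqrt{1+\|w\|^2}$. Its derivatives of orders one to three have norm at most $1/2$. The term containing $\chi$, together with its first three derivatives, is $O(\sigma)$. Choose $\sigma$ small and then $\lambda_0$ small. The derivative bounds in Assumption 3.1 follow. The gap bound follows from $\mathcal L_\pm\ge\frac12-O(\sigma)$ and $F_\lambda(0)\le\frac12+\kappa B+\lambda$.

Let $V^\circ$ be the mean update when $U$ is removed. Adding $\kappa U$ changes the inner point and the matrix $\lambda H_i$ by $O(\lambda\kappa)$. Therefore

$$
V=V^\circ+\kappa(\nabla U(v),0)+O(\lambda\nu). \tag{18}
$$

In the next two steps, $q,H,\Psi_r$ refer to the tasks with $U$ removed.

**A zero of the $w$ block.** Fix $v$, and consider $y=0$ and $|s|\le1/2$. Put $\varrho(s)=R(0,s)$ and $e=(1+s)e_1+se_2$. Direct differentiation gives

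$$
q=(0,0,\varrho'(s)),\qquad \tilde q_\pm=\pm\sigma(0,e,0),
$$

$$
\tilde H_\pm(0,f,0)=\pm\sigma\big((\nabla_ve)^\top f,\ 0,\ \langle e_1+e_2,f\rangle\big),\qquad
\tilde H_\pm(0,0,1)=\pm\sigma(0,e_1+e_2,0).
$$

The matrix $H$ is block diagonal. Its $y$ block is a multiple of the identity plus $\iota\sigma(e_1e_2^\top+e_2e_1^\top)$.

The reflection $y\mapsto-y$ exchanges the tasks, so $V_y^\circ=0$. Since $V_s^\circ=\varrho'(s)+O(\lambda)$, the intermediate value theorem gives a root $s^*=O(\lambda)$. The $s$ component of $\mathbb E[\tilde H_i\tilde q_i]$ is $\sigma^2(1+2s)$. Thus (7) yields

$$
\varrho'(s^*)=(1+r)\sigma^2\lambda+O(\lambda^2). \tag{19}
$$

Write $w^*=(0,s^*)$, so that $V_w^\circ(v,w^*)=0$.

**The $v$ block at this zero.** At $y=0$, every inner point $x-\lambda\delta$ has the form $(v,\theta e,s')$, where $\theta$ and $s'$ do not depend on $v$. Orthonormality shows that the losses at these points do not depend on $v$. Neither does $\|\tilde q_i\|$. Hence $\nabla_v\Psi_r(v,0,s)=0$.

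Differentiating the orthonormality relations gives $(\nabla e_j)^\top e_j=0$ and $(\nabla e_2)^\top e_1=-\omega$. It follows that

$$
(\nabla_ve)^\top e=0,\qquad
(\nabla_ve)^\top(e_1+e_2)=\omega,\qquad
(\nabla_ve)^\top(se_1+(1+s)e_2)=(1+2s)\omega.
$$

The three terms in (8) therefore satisfy

$$
(\mathbb E[\tilde H_i^2]q)_v=\sigma^2\varrho'(s)\omega,\qquad
\mathbb E[\tilde H_i^2\tilde q_i]=0,\qquad
(\mathbb E[\tilde H_iH\tilde q_i])_v=\iota\sigma^3(1+2s)\omega.
$$

Substituting (19) gives

$$
V_v^\circ(v,w^*)=\kappa\omega(v)+O(\lambda\nu). \tag{20}
$$

**Other points.** Put $D=\min\{1,\|w-w^*\|\}$. The function $R$ is convex, and is strongly convex on the ball of radius two with an absolute constant $c_0$. Thus $\|\nabla R(w)-\nabla R(w^*)\|\ge c_0D$.

By Lemma 4.1, $V_w^\circ-\nabla R$ has size and Lipschitz constant $O(\sigma+\lambda)$, where the implied constant does not depend on $\sigma$. For small $\sigma$ and $\lambda$, we conclude that

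$$
D\le C\|V_w^\circ(v,w)\|\le C(\|V_w\|+\lambda\nu). \tag{21}
$$

Without $U$, the $v$ gradient of the mean loss is $O(\min\{1,\|y\|^2\})$. Lemma 4.1 therefore gives
$$\|V_v^\circ(v,w)-V_v^\circ(v,w^*)\|\le C(D^2+\lambda D).$$
Together with (18), (20) and (21), this proves (14). Also $\|q(v,w)\|\ge\varrho'(s^*)-2D$, so (19) and (21) prove (15).

**The iterates.** By (4) and (14),
$$N_1(V_v(\bar x)-\kappa W(\bar v))\le C(\lambda\nu+\sqrt{\mathcal E}).$$

In Setting II, $\hat V=V(\bar x)$. In Setting I, $\iota=0$, so the $v$ gradient of the mean loss is exactly $\kappa\nabla U$. Hence $\Phi_v(x,\cdot)$ is $C\lambda$-Lipschitz, and (11) gives $N_2(\hat V_v-V_v(\bar x))\le C\lambda N_2(\bar m)$. Now decompose

$$
\bar m_v-\kappa W=(\bar m_v-A_b\hat V_v)+A_b(\hat V_v-\kappa W)+\kappa(A_bW-W),
$$

where $W$ is evaluated along $\bar v$. Bound these terms by Lemma 4.2, (10) and (11), respectively. Using (4) once more proves (16). □

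### A.4. Proof of Theorem 3.8

For a small constant $c_1=c_1(B)>0$, put $U=c_1\sqrt{1+\|v\|^2}$ and $\omega=c_1W-\nabla U$. Then $\omega$ vanishes for $\|v\|\ge B$. The inverse stereographic projection

$$
S(v)=\frac{(2v,\ 1-\|v\|^2)}{1+\|v\|^2}
$$

satisfies $\|S\|=1$ and $(\nabla S)^\top\nabla S=\phi^2I$, where $\phi=2/(1+\|v\|^2)$. Its derivatives up to order four have dimension-free bounds.

Put $P=\phi^{-2}(\nabla S)\omega$, and choose $c_1$ so that $\|P\|\le1/2$. The vectors

$$
e_1=(S,0),\qquad e_2=\big(P,\sqrt{1-\|P\|^2}\big)
$$

are orthonormal in $\mathbb R^{n+2}$ and satisfy $(\nabla e_1)^\top e_2=\omega$. Their first three derivatives are bounded in terms of $B$. Lemma 4.3 applies to the field $\omega+\nabla U=c_1W$. Dividing (16) by $\kappa'=c_1\kappa$ proves the theorem. □

### A.5. Proof of Theorem 3.9

**Upper bound.** Two queries evaluate $V_0$. Whenever $\|V_0\|>\epsilon\ge C\lambda^3$, equation (9) gives $\|V_0-\nabla\Psi_0\|\le\frac12\|V_0\|$. A step $x\mapsto x-cV_0(x)$ then decreases $\Psi_0$ by $\Omega(\epsilon^2)$. The initial gap of $\Psi_0$ is bounded, which proves part 1.

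For part 2, we construct an admissible field whose small values occur only near the end of a hidden curve.

**The curve.** Let $f_1,f_2,\dots$ be the coordinate vectors of $\ell_2$. Consider the polygonal curve that equals $tf_1$ for $t\le1$, equals $f_j$ at each integer $j\ge1$, and is linear in between. Convolve it with a fixed even smooth probability density supported in $[-0.1,0.1]$. Call the result $\hat\Gamma$, and restrict it to $t\ge-3$.

At each $t$, the curve and its derivatives involve at most three coordinates, and their norms have absolute bounds. Moreover,

$$
\|\hat\Gamma(t)-\hat\Gamma(t')\|\ge c\min\{1,|t-t'|\}. \tag{22}
$$

Indeed, $\sum_jj\hat\Gamma_j(t)=t$, so the curve is an injective immersion. For $t\ge2$, increasing $t$ by one only shifts the coordinates. Compactness thus proves (22) when $|t-t'|\le6$. For larger gaps the supports are disjoint, and the later point has norm at least $1/\sqrt3$.

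Take unit vectors $o_1,\dots,o_J\in\mathbb R^n$ satisfying

$$
|\langle o_j,o_k\rangle|\le1/12\qquad(j\ne k). \tag{23}
$$

Put $\Gamma(t)=\sum_j\hat\Gamma_j(t)o_j$ for $-3\le t\le J-1$. The map $f_j\mapsto o_j$ changes squared norms of six-sparse vectors by a factor in $[1/2,3/2]$. So (22) and the derivative bounds also hold for $\Gamma$.

Fix a small absolute constant $\rho_0\le1/250$. Suppose $v$ is within $5\rho_0$ of the curve. By (22), all parameters with $\|v-\Gamma(t)\|\le5\rho_0$ lie in an interval of length $O(\rho_0)$. On that interval,
$$\frac{d^2}{dt^2}\,\tfrac12\|v-\Gamma(t)\|^2=\|\Gamma'\|^2-\langle v-\Gamma,\Gamma''\rangle\ge c.$$
The nearest parameter $t=t(v)$ is therefore unique. Wherever it is interior, the implicit function theorem shows that it is smooth, with dimension-free derivative bounds. Write $\rho=\|v-\Gamma(t)\|$, and let $\tau$ be the unit tangent at $t$.

**The field.** Choose smooth scalar functions with absolute derivative bounds as follows.

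- $A(\rho)$ equals $1$ on $[0,\rho_0]$ and $-2$ on $[2\rho_0,3\rho_0]$. It is nonpositive after that, and vanishes for $\rho\ge4\rho_0$.
- $\psi(\rho)\in[0,1]$ equals $1$ for $\rho\le2\rho_0$ and vanishes for $\rho\ge3\rho_0$.
- $\theta(t)\in[0,1]$ equals $1$ on $[-1,J-3]$ and vanishes outside $[-2,J-2]$. Its initial transition does not depend on $J$.

Let $Z_0=-v/\sqrt{1+\|v\|^2}$. Within distance $5\rho_0$ of the curve, define

$$
Z=Z_0+\theta(t)\big[A(\rho)\tau+\psi(\rho)(\Gamma(t)-v-Z_0)\big].
$$

Elsewhere put $Z=Z_0$. Then $W=-Z$ is $B$-admissible for an absolute constant $B$.

We claim that $\|W(v)\|\ge c$ unless $v$ lies in this tube with $t>J-3$. Outside the tube, or when $t\le-2$, we have $Z=Z_0$ and $\|v\|\ge5\rho_0$, because the origin is on the curve.

For $-2\le t\le1/2$, the curve is a straight line through the origin. The transverse component of $Z$ has norm at least $\rho/3$. If $\rho\le\rho_0$, the tangential component is
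$$\theta+(1-\theta)\frac{-t}{\sqrt{1+\|v\|^2}}\ge\frac13,$$
since $\theta<1$ only when $t<-1$.

For $1/2\le t\le J-3$, there are three cases.

- If $\rho\le2\rho_0$, then $\|Z\|^2=A^2+\rho^2\ge\rho_0^2$.
- If $2\rho_0\le\rho\le3\rho_0$, then $\langle Z,\tau\rangle\le-1$.
- If $\rho\ge3\rho_0$, then $Z=-(v+\mu\Gamma')/\sqrt{1+\|v\|^2}$ for some $\mu\ge0$. The coordinate sum of $\hat\Gamma$ is nondecreasing and at least $1/2$ here. Hence $\|\Gamma+\mu\Gamma'\|\ge1/(2\sqrt6)$, which exceeds $5\rho_0$ by a constant.

This proves the claim.

**The tasks.** Apply the construction of Section A.4 to $W$. By (14), for small enough $c$ and $\lambda$, every point with $\|V_0\|\le c\lambda^3$ has its $v$ block in the tube with $t>J-3$.

An exact rest point exists. By Brouwer's theorem, the map $x\mapsto\operatorname{Proj}(x-V_0(x))$ has a fixed point on $\{\|v\|\le B\}\times\{\|w\|\le1\}$. On $\|w\|=1$, we have $V_w=\nabla R+O(\lambda)$, so $\langle V_w,w\rangle>0$. The fixed point therefore has $V_w=0$. If it also had $\|v\|=B$, then (14) would give $\langle V_v,v\rangle>0$, which is impossible at a fixed point. Thus $V_v=0$ as well.

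**Hiding the curve.** Consider an algorithm making $Q$ queries, and count its output as query $Q+1$. Put $J=6Q+12$, and draw $o_1,\dots,o_J$ independently and uniformly from the unit sphere.

In a simulated run, answer query $k$ using the instance built from only the first $6k+6$ vectors. If these violate (23), return zero. Query $k$ then depends only on $o_1,\dots,o_{6k}$ and the algorithm's randomness.

Call query $k$ *early* if its $v$ block satisfies $\|v\|\le2$ and $\langle v,o_j\rangle\ge1/4$ for some $j>6k$. For a fixed unit vector $f$, the spherical cap bound is $\Pr(\langle f,o_j\rangle\ge s)\le e^{-ns^2/2}$. Hence the probability that (23) fails or some query is early is at most

$$
2J^2e^{-n/288}+(Q+1)Je^{-n/128}.
$$

This is less than $1/2$ when $Q\le e^{cn}$ and $n$ is large.

Suppose neither event occurs. For $t\ge2$, the point $\Gamma(t)$ is a convex combination of at most three vectors $o_j$, each with $j>t-1.1$. A point $v$ within $5\rho_0$ of it has $\|v\|\le2$ and, for one of these indices,
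$$\langle v,o_j\rangle\ge\tfrac13-\tfrac1{18}-5\rho_0>\tfrac14.$$
Query $k$ can therefore be near the curve only at parameters $t<6k+1.1$. The shortened and full fields agree in a neighborhood of that query. The losses depend on the field pointwise, so their answers agree too.

By induction, the simulated and actual runs coincide. The output is not near any parameter greater than $6Q+7.1<J-3$, so it has $\|V_0\|>c\lambda^3$. Averaging over the vectors yields a fixed instance satisfying (23) on which the algorithm fails with probability at least $1/2$. Its dimension is $d=2n+3$. □
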